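# How many passes does stochastic gradient descent need to separate Gaussian data?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Given linearly separable examples $(\mathbf a_i,y_i)\in\mathbb R^n\times\{\pm1\}$, the unregularized support vector machine is the problem

$$\underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\quad J(\mathbf x)=\frac1m\sum_{i=1}^m\max\{1-y_i\mathbf a_i^T\mathbf x,\,0\}.\tag{1}$$

Stochastic gradient descent (SGD) with constant step size $\mu$ starts at $\mathbf x=0$. At each iteration it draws $i$ uniformly at random and sets

$$\mathbf x:=\mathbf x+\mu\,y_i\mathbf a_i\,\mathbf 1\{y_i\mathbf a_i^T\mathbf x<1\}.$$

We call an example a *violator* if drawing it would cause an update. We allow $\mu=\infty$, meaning Rosenblatt's perceptron [Ros58], which adds $y_i\mathbf a_i$ when $y_i\mathbf a_i^T\mathbf x\le0$. Let $\tau$ be the number of iterations until no violator remains, so that $\tau/m$ is the number of passes over the data.

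Lee and İnan [Lİ] ask when a batch method can be made incremental with no loss of speed and no variance reduction. They suggest three relevant attributes: a perfect fit, i.i.d. data, and the form of the loss. For consistent Gaussian least squares they prove linear convergence. For (1), their bound in effect charges a whole pass for each update, as if only one violator were ever present, and they ask for a tighter one. By analogy with least squares, one might expect logarithmically many passes.

We show that the answer lies between these two: **when SGD makes about $N$ updates, it needs about $\sqrt N$ passes.** We prove this for Gaussian examples conditioned on a margin $\gamma\ge0$, when $N$ is below the dimension by a polylogarithmic factor. Two special cases follow, each with upper and lower bounds that match up to polylogarithmic factors.

- If $n\le m\le n^{O(1)}$ and $\gamma$ is a large power of $\log m$, then $\tau\approx m\sqrt n$ for every $\mu\in[2/n,\infty]$.
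- If $\gamma=0$ and $n/m$ exceeds a large power of $\log m$, then $\tau\approx m^{3/2}$ for every $\mu\in[1/\sqrt{mn},\infty]$.

In both cases a single batch gradient step reaches $J=0$. A perfect fit and i.i.d. data therefore do not prevent a polynomial loss in going from batch to incremental.

The cause is that each update repairs one example and jostles all the others. Near the end, an update creates almost exactly one new violator on average. We show that only about $r^2/N$ violators are present when $r$ updates remain. Each of the last $\sqrt N$ updates thus costs nearly a full pass.

Earlier analyses mostly count updates or bound test error. These include the mistake bound [Nov62], Baum's analysis of uniform data [Bau90], Opper's statistical-mechanics calculation for a variant of the perceptron [Opp88], and the smoothed analysis of [BD02]. Recent lower bounds concern batch gradient descent on worst-case data [CL26] and the updates of the multiclass perceptron on fresh Gaussian samples [DIM26]. We know of no earlier determination of the number of passes on random data.

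Our proof reduces SGD to a Brownian motion that is killed below zero, at whatever rate removes one unit of mass per unit time. Ettinger, Evans and Hening [EEH14] study a related problem in which the rate is fixed and the barrier moves. Diffusion driven by the system's own activity also appears in the Hébraud–Lequeux model [HL98]. We use no results from either.

## 2 Support vector machines

Fix a unit vector $\boldsymbol\theta$ and $\gamma\ge0$. The $\mathbf a_i$ are i.i.d. $\mathcal N(0,I)$ conditioned on $|\mathbf a_i^T\boldsymbol\theta|\ge\gamma$, and $y_i=\operatorname{sign}(\mathbf a_i^T\boldsymbol\theta)$. In suitable coordinates $\mathbf z_i=y_i\mathbf a_i=(\zeta_i,\mathbf g_i)$, where $\mathbf g_i\sim\mathcal N(0,I_{n-1})$ is independent of $\zeta_i\ge\gamma$, and $P(\zeta_i^2\ge\gamma^2+2u)\le e^{-u}$. Put

$$L=\log m,\qquad v=\frac{\gamma^2}{\sqrt n},\qquad b=\frac1{\mu\sqrt n},\qquad N=\min\{m,v^{-2}\}=\min\Big\{m,\frac n{\gamma^4}\Big\}.$$

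Throughout, we assume one of the following:

- (a) $\mu\ge1/\sqrt{nN}$, in which case we set $\Lambda=L$;
- (b) $m\ge n$ and $\mu\ge2/n$, in which case we set $\Lambda=\gamma$.

We also assume, for a large universal constant $C_0$, that

$$\Lambda^{C_0}\le N\le n/L^{C_0}.\tag{2}$$

In case (b) this forces $\gamma\ge L^{C_0/4}$, so always $\Lambda\ge L$. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, are universal and independent of $C_0$. We take $m$ large.

Define $K=\min\{m,\lceil4b/v+400L/v^2\rceil\}$, with $K=m$ if $v=0$, and $\eta=C(L/\sqrt n+1/m)$. In both cases,

$$N\le K\lesssim\Lambda^2N,\qquad K\le n/L^{20},\qquad\eta\sqrt K\le L^{-5},\qquad b\le\sqrt n/2.\tag{3}$$

We run SGD in continuous time by giving each example an independent Poisson clock of rate one. It is convenient to study the *one-shot process*, which ignores an example once it has caused an update. Let $\kappa$ be its total number of updates, and relabel the examples so that they are used in the order $\mathbf z_1,\dots,\mathbf z_\kappa$. After $k$ updates, a point $\mathbf z$ is a violator when

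$$X_k(\mathbf z)=\mathbf z^T(\mathbf z_1+\dots+\mathbf z_k)/\sqrt n-b\le0,$$

apart from ties of probability zero. Let $T_k$ be the time between updates $k$ and $k+1$. Define

$$w_k(\mathbf z)=\exp\Big(-\sum_{l<k}T_l\mathbf 1\{X_l(\mathbf z)\le0\}\Big),\qquad V_k=m\,\mathbb E_{\mathbf z}\big[w_k\mathbf 1\{X_k\le0\}\big],\qquad E_k=(1-e^{-T_k})V_k.$$

Here $\mathbb E_{\mathbf z}$ averages over a fresh example with the run held fixed. The weight $w_k(\mathbf z)$ is the probability that an example at $\mathbf z$ would still be unused, so $V_k$ plays the role of the number of violators.

We need three lemmas, which are proved in the appendix. Each holds with probability $1-O(1/m)$.

**Lemma 1.** *We have $V_\kappa\lesssim L$. For $k<\kappa$, we have $E_k\ge m^{-3}$ and $T_k\lesssim L$. For all real $0\le r\le t\le\kappa$,*

$$\Big|\sum_{r\le k<t}E_k-(t-r)\Big|\lesssim\sqrt{L(t-r)}+L.\tag{4}$$

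**Lemma 2.** *We have $\kappa\le K$. Moreover, with the run held fixed, there is a process*

$$X_t=-b+W_t+\int_0^t\beta_u\,du,\qquad|\beta_u-v|\le\eta,$$

*where $W$ is a Brownian motion and the drift is set at the start of each half-unit interval and is constant on it, with the following property. If $X$ is killed at each integer $k<\kappa$ with probability $(1-e^{-T_k})\mathbf 1\{X_k\le0\}$, then for all $k\le\kappa$,*

$$m\,P(X_k\le0,\ X\text{ is not killed before time }k)=V_k+O(m^{-10}).$$

**Lemma 3.** *No example is a violator after it has been used.*

We can now state the main result.

**Theorem 1.** *Under (2) and either (a) or (b), with probability at least $1-C/m$, SGD makes between $cN$ and $C\Lambda^2N$ updates, and*

$$\frac{m\sqrt N}{\Lambda^{C}}\le\tau\le C\,m\sqrt N\log^4m.$$

*Proof.* By Lemma 3, SGD coincides with the one-shot process, so it ends at time $T=\sum_{k<\kappa}T_k$. With probability $1-e^{-cm}$, the number of clock rings by time $T$ is within a factor of two of $mT$, simultaneously for all $T\ge1$. Theorems 2 and 3 below bound $T$ from above and below. The bounds on $\kappa$ follow from Lemma 2, (3) and (7). □

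For comparison, one batch step from zero with $\mu=1$ gives $\mathbf x=\frac1m\sum_i\mathbf z_i$. With probability $1-O(1/m)$, every $j$ then satisfies

$$m\,\mathbf z_j^T\mathbf x\ge m\gamma^2+n/2-C\sqrt{mnL}\ge m,$$

where the last inequality uses (2). Hence $J(\mathbf x)=0$.

## 3 The last violators

We now fix a run satisfying Lemmas 1 and 2 and study the killed process. In this section, time counts updates. Put

$$p_t(A)=m\,P(X_t\in A,\ X\text{ is not killed strictly before }t),\qquad V(t)=p_t((-\infty,0]).$$

We redefine $E_k=(1-e^{-T_k})V(k)$, the mass killed at time $k$. Then (4) still holds, and $V(\kappa)\lesssim L$. The function $V$ is left-continuous and jumps only downward. By the form of the drift, for $t\ge1/2$ the measure $p_t$ has a continuous density bounded by $O(m)$. We write $\Phi$ for the standard normal distribution function and $G_j$ for the $\mathcal N(0,j)$ density.

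By Girsanov's theorem and (3), replacing $\beta$ by $v$ from any time onward changes probabilities by at most a factor of two and an additive $m^{-20}$. Indeed, the logarithm of the likelihood ratio has quadratic variation at most $L^{-10}$.

A particle that is alive at time $r$ and has $X_t\le0$ is either killed in $[r,t)$ or counted in $V(t)$. Hence, for $0\le r<t\le\kappa$ and $\sigma=t-r$,

$$\int\Phi\Big(-\frac{x+v\sigma}{\sqrt\sigma}\Big)p_r(dx)\lesssim V(t)+\sigma+L.\tag{5}$$

Since $v\sqrt N\le1$, and $e^{-y^2/2}\lesssim\sqrt L\,\Phi(-y)+m^{-20}$ for $y\ge0$, it follows that

$$V(r)\lesssim V(t)+\sigma+L\ \text{ if }\sigma\le N,\qquad\int_{x>0}e^{-(x+v\sigma)^2/2\sigma}p_r(dx)\lesssim\sqrt L\,(V(t)+\sigma+L).\tag{6}$$

Take $r=0$ and $t=\kappa$ in (5). If $\Phi((b-v\kappa)/\sqrt\kappa)\ge1/4$, then $\kappa\gtrsim m$. By (3) we are then in case (a), so $b\le\sqrt N$. Otherwise $v\kappa-b\ge\sqrt\kappa/2$. Either way,

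$$\kappa\gtrsim N,\qquad b-v\kappa\lesssim\sqrt\kappa.\tag{7}$$

Both theorems rest on one identity. With $x_+=\max\{x,0\}$, define

$$q(j)=\frac{e^{-v^2j/2}}{\sqrt{2\pi}\,j^{3/2}},\qquad Q(j)=\int_j^\infty q,\qquad S(t)=\int_0^tQ,\qquad\varphi(x,j)=2q(j)\int_{x_+}^\infty y\,e^{-y^2/2j-vy}\,dy.$$

We have $Q(j)\lesssim j^{-1/2}$, with a matching lower bound for $j\le v^{-2}$. Also $S(t)\asymp\min\{\sqrt t,1/v\}$. For $r<t$, let

$$I(r,t)=\int\varphi(x,t-r)\,p_r(dx),\qquad M(r,t)=mQ(t)+\int_0^rV(u)q(t-u)\,du.$$

**Lemma 4.** *There is a function $R$ such that, for $0\le r<t$ and $1\le t\le\kappa$,*

$$I(r,t)=M(r,t)-S(t)+S(t-r)+R(r,t)+O(L^2)\tag{8}$$

*if $t-r\ge1$, and the same holds with "$\le$" if $t-r<1$. If $\sigma=t-r\in[1,N]$, then*

$$I(r,t)\lesssim\sqrt{L/\sigma}\,(V(t)+\sigma+L).\tag{9}$$

*If $(r',t')$ is another such pair with $t\le t'$, and $\Delta=t'-\min\{r,r'\}\in[1,N]$, then*

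$$|R(r,t)-R(r',t')|\lesssim\frac{\Delta+V(t')}{L^2\sqrt N},\qquad|R(r',t')|\lesssim\frac{N+V(t')}{L^2\sqrt N}.\tag{10}$$

*Proof.* The function $\varphi$ is $C^1$ and piecewise $C^2$ in $x$. It equals $Q(j)$ for $x\le0$ and solves $\varphi_j=\frac12\varphi_{xx}+v\varphi_x$ for $x>0$. Itô's formula gives

$$I(r,t)=M(r,t)-\sum_{k<r}E_kQ(t-k)+R(r,t),$$

where

$$R(r,t)=m\int_0^r\mathbb E\big[(\beta_u-v)\varphi_x(X_u,t-u);\text{ alive}\big]du.$$

If $t-r\ge1$, summation by parts and (4) show that the sum is $S(t)-S(t-r)+O(L^2)$. If $t-r<1$, first drop the terms with $k\ge t-1$. This proves (8).

For $x>0$ we have $\varphi(x,\sigma)\lesssim\sigma^{-1/2}e^{-(x+v\sigma)^2/2\sigma}$, so (6) gives (9).

For (10), take $x>0$ and put $y=(x+vj)/\sqrt j$. Then

$$|\varphi_x|\lesssim j^{-1}ye^{-y^2/2},\qquad|\varphi_{xj}|\lesssim j^{-2}(y+y^3)e^{-y^2/2}.$$

Let $\sigma=t'-u$. If $j>0$ and $\sigma-\Delta\le j\le\sigma$, then $y^2\ge(x+v\sigma)^2/\sigma-1$. Thus (6) gives

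$$\int|\varphi_x|\,dp_u\lesssim\frac{L(V(t')+\sigma+L)}j,\qquad\int|\varphi_{xj}|\,dp_u\lesssim\frac{L^2(V(t')+\sigma+L)}{j^2}.$$

For $j\le m^{-2}$ we use instead $\int|\varphi_x|\,dp_u\lesssim m/\sqrt j$, which follows from the density bound.

On $\sigma\ge2\Delta$, bound the difference of the two integrands using $\varphi_{xj}$. On $\sigma<2\Delta$, bound each integrand separately. The total is $O(\eta L^3(\Delta+V(t')))$.

For $R(r',t')$ itself, lags $j\ge CL/v^2$ are negligible, so only $j\lesssim LN$ matter. They contribute $O(\eta L^3(N+V(t')))$. Now apply (3). □

The upper bound follows from showing that the run must end soon after violators become scarce.

**Theorem 2.** $\sum_{k<\kappa}T_k\lesssim L^4\sqrt N$.

*Proof.* We claim that

$$V(t_1)\le Y\ \text{ and }\ L^4\le Y\le N/L^6\quad\Longrightarrow\quad\kappa-t_1\le\Delta:=L\sqrt{NY}.\tag{11}$$

Suppose instead that $t_2=t_1+\Delta<\kappa$. Note that $Y\le\Delta\le N/L^2$. Since $V(0)=m$, (6) gives $t_1\gtrsim N$.

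We first bound $V$ on $[t_1,t_2]$. Apply (5) with $t=t_1$ and $\sigma=L\Delta$. Increasing $\sigma$ by at most $\Delta$ increases the integrand by at most a constant factor and an additive $m^{-20}$. Ignoring all killing from time $t_1-L\Delta$ on, we conclude that $V(t)\lesssim L\Delta$ for $t\in[t_1,t_2]$.

Put $r=t_1-Y$ and $M_1=M(r,t_1)$. By (8), (9) and (10),

$$M_1=S(t_1)-R(r,t_1)+O(\sqrt{LY})\gtrsim\sqrt N.$$

For $t\in[t_1,t_2]$ we have three estimates:

$$M(r,t)\le e^{-v^2(t-t_1)/2}M_1,\qquad I(t-1,t)\ge V(t-1)Q(1),\qquad|R(t-1,t)-R(r,t_1)|\lesssim\sqrt Y.$$

Substituting them in (8) at $(t-1,t)$ gives

$$V(t-1)Q(1)-\int_r^{t-1}V(u)q(t-u)\,du\le-\big(1-e^{-v^2(t-t_1)/2}\big)M_1-\big(S(t)-S(t_1)\big)+O(\sqrt{LY}).$$

The first two terms on the right are nonpositive. If $N=v^{-2}$, the first is at most $-c(t-t_1)/\sqrt N$. If $N=m$, the second is.

Integrate over $t\in[t_1,t_2]$. By Fubini's theorem, the integral of the left side is at least

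$$-\int_r^{t_1-1}V(u)Q(t_1-u)\,du\ge-CY^{3/2},$$

where we used (6). Hence $\Delta^2/\sqrt N\lesssim\Delta\sqrt{LY}$. This says $L\lesssim\sqrt L$, a contradiction, and (11) follows.

By (11), if $\kappa-k>L^3\sqrt N$, then

$$V(k)\ge\min\Big\{\frac{(\kappa-k)^2}{L^2N},\ \frac N{L^6}\Big\}\ge L^4.$$

For these $k$, we have $T_k\le2E_k/V(k)\lesssim L/V(k)$. Their total is $O(\sqrt N+L^7K/N)$, which is $O(\sqrt N)$. The remaining $k$ contribute $O(L)$ each. □

For the lower bound, write $U(\sigma)=V(\kappa-\sigma)$ and $\sigma_0=N/L^6$. By (6),

$$U(\sigma)\lesssim\sigma\qquad\text{for }L\le\sigma\le\min\{N,\kappa\}.\tag{12}$$

Linear convergence would correspond to $U(\sigma)\asymp\sigma$. The next lemma rules this out.

**Lemma 5.** *For each fixed $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that, if $C_0$ is large enough, some $\sigma_1\in[N/\Lambda^{C_\varepsilon},\varepsilon^2\sigma_0]$ satisfies $U(\sigma)<\varepsilon\sigma$ for all $\sigma\in[\sigma_1,\sigma_1/\varepsilon^2]$.*

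*Proof.* Let $t_0=\kappa-\sigma_0$. Define $\tilde p$ like $p$, with the same $T_k$, but with drift $v$ before $t_0$ and drift zero afterward. Since $v^2\sigma_0\le L^{-6}$, Girsanov's theorem again shows that $\tilde p_t(A)$ and $p_t(A)$ agree up to a factor of two and a negligible additive term.

Let $h_j(x)=xj^{-3/2}e^{-x^2/2j}$ for $x>0$. Brownian motion absorbed at zero takes the density $h_j$ to $h_{j+u}$ in time $u$. Particles that avoid $(-\infty,0]$ are never killed. So a bound

$$\tilde p_t(x)\ge\sum_iA_ih_{t-u_i}(x)\qquad(x>0),\tag{13}$$

with $A_i\ge0$, persists at all later times. We track the quantity $\Theta=\sum_iA_i(\kappa-u_i)^{-3/2}$.

*The first term.* Mass $\gtrsim\sigma_0/L^2$ is killed during $[t_0,t_0+\sigma_0/L^2)$. All but a negligible part of it lies below $\sqrt{\sigma_0}$ at time $t_0$.

The density $\tilde p_{t_0}(x)$ equals $mG_{t_0}(x+b-vt_0)$ times the survival probability of a Brownian bridge ending at $x$. This probability increases with $x$. Thus, for $x\in[\sqrt{\sigma_0},2\sqrt{\sigma_0}]$, (7) gives

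$$\frac{\tilde p_{t_0}(x)}{\tilde p_{t_0}((-\infty,x])}\ge\frac{G_{t_0}(x+b-vt_0)}{\Phi((x+b-vt_0)/\sqrt{t_0})}\gtrsim\frac1{\sqrt K},\qquad\text{so}\qquad\tilde p_{t_0}(x)\gtrsim\frac{\sigma_0}{L^2\sqrt K}.$$

The absorbed heat kernel satisfies

$$G_j(x-y)-G_j(x+y)\ge(2xy/j)\,e^{-y^2/2j}G_j(x).$$

Hence (13) holds from time $t_0+\sigma_0/2$ with a single term, where $u_0=t_0$ and $A_0\gtrsim\sigma_0^2/(L^2\sqrt K)$. At this point $\Theta\gtrsim\Lambda^{-6}$.

*Growth.* Call $\sigma\in[L^2,\sigma_0/2]$ *busy* if $U(\sigma)\ge\varepsilon\sigma$. Consider a sequence of busy values, each at most half the previous one. Let $\sigma$ be one of them and put $t=\kappa-\sigma$. Suppose inductively that (13) holds at time $t$, with all $u_i\le t-\sigma/2$. Then

$$\tilde p_t(x)\ge\Theta x/e\qquad\text{on }[0,\sqrt\sigma].$$

By (5), this interval has mass $O(\sigma)$. Therefore $\Theta\lesssim1$.

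Take $w=c\varepsilon\sigma\le\sigma/3$ with $c$ small. By (6), $V\gtrsim\varepsilon\sigma$ on $[t,t+w]$. By (4), $\sum_{t\le k<t+w}T_k\le1$, so every path survives this interval with probability at least $1/e$.

Now count the particles that start in $[0,\sqrt w]$ at time $t$ and *do* touch zero before $t+w$. By the reflection principle, their density at $x>0$ at time $t+w$ is at least

$$e^{-2}\Theta\int_0^{\sqrt w}y\,G_w(x+y)\,dy\gtrsim\Theta\sqrt w\,e^{-x^2/w}\gtrsim\Theta w^{3/2}h_{w/4}(x).$$

The particles that do not touch zero already account for the old terms in (13). So we may add a new term, with $u_i=t+3w/4$. It satisfies the inductive hypothesis at the next busy value, and it multiplies $\Theta$ by at least $1+c\varepsilon^{3/2}$.

Since $\Theta$ starts at $\gtrsim\Lambda^{-6}$ and stays bounded, the sequence has length $O_\varepsilon(\log\Lambda)$. Thus only $O_\varepsilon(\log\Lambda)$ dyadic intervals contain a busy value. Among the first $O_\varepsilon(\log\Lambda)$ dyadic intervals below $\sigma_0/2$, there are therefore $\lceil\log_2\varepsilon^{-2}\rceil$ consecutive ones with no busy value. □

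Once $U(\sigma)/\sigma$ is small on such a range, it must keep decreasing at smaller scales.

**Theorem 3.** $\sum_{k<\kappa}T_k\ge\sqrt N/\Lambda^C$.

*Proof.* Let $\varepsilon$ be a small universal constant, and take $\sigma_1$ from Lemma 5. For $C_0$ large, $\sigma_1\ge L^{14}$. Implied constants below do not depend on $\varepsilon$. We claim that

$$U(\sigma)<B(\sigma):=\varepsilon\sigma^2/\sigma_1+L^6\qquad\text{for }L^7\le\sigma\le\sigma_1/\varepsilon^2.\tag{14}$$

This implies the theorem. Indeed, $T_k\ge E_k/V(k)$, so the indices with $\kappa-k\in[\sqrt{\sigma_1},2\sqrt{\sigma_1}]$ contribute $\gtrsim\sqrt{\sigma_1}/L^6$.

The claim holds for $\sigma\ge\sigma_1$. Suppose it first fails at time $t=\kappa-\sigma$. Since $V$ jumps only downward, $V(t)=B(\sigma)=:Y$. We have

$$L^6\le Y\le2\varepsilon\sigma,\qquad V(t-j)\le Y(1+3j/\sigma)\quad(0\le j\le\sigma).\tag{15}$$

Let $\rho$ be the density of $p_t$ at zero. We estimate it from each side of zero and obtain a contradiction.

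*From the right.* As $\delta\downarrow0$, the restriction of $\varphi(\cdot,\delta)$ to $x>0$ is an approximate identity. So $I(t,t+\delta)-YQ(\delta)\to\rho$.

Applying Lemma 4 at $(\kappa-1,\kappa)$ gives

$$M(\kappa-1,\kappa)=S(\kappa)-R(\kappa-1,\kappa)+O(L^2)\lesssim\sqrt N.$$

Compare this with (8) at $(t,t+\delta)$. Using (10) and $S(\kappa)-S(t)\lesssim\sigma/\sqrt N$, we get

$$I(t,t+\delta)\le\int_0^\sigma V(t-j)q(j+\delta)\,dj+\big[M(t-\sigma,t)-M(t-\sigma,\kappa)\big]+O\big(L^2+\sigma/\sqrt N\big).$$

By (15), the integral is at most $YQ(\delta)+O(Y/\sqrt\sigma)$. Setting $U(s)=m$ for $s>\kappa$, the bracket equals

$$\int_{2\sigma}^\infty U(s)\big(q(s-\sigma)-q(s)\big)\,ds\lesssim\sigma\int_{2\sigma}^\infty U(s)\Big(\frac1s+v^2\Big)q(s)\,ds.$$

The range $s\ge\min\{N,\kappa\}$ contributes $O(\sigma M(\kappa-1,\kappa)/N)=O(\sigma/\sqrt N)$. On the rest, use $U\le B$ up to $\sigma_1$, Lemma 5 up to $\sigma_1/\varepsilon^2$, and (12) beyond. This contributes $O(\varepsilon\sigma/\sqrt{\sigma_1}+L^6/\sqrt\sigma)$. Altogether,

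$$\rho\lesssim\frac Y{\sqrt\sigma}+\frac{\varepsilon\sigma}{\sqrt{\sigma_1}}+\frac\sigma{\sqrt N}+L^2\lesssim\sqrt{\varepsilon Y}.\tag{16}$$

*From the left.* Let $Q_0(j)=2G_j(0)$ and $q_0=-Q_0'$. Define

$$\psi(x,j)=2\big(G_j(0)-G_j(x)\big)\mathbf 1\{x\le0\}.$$

This function is $C^1$ in $x$, and $-\psi_j+\frac12\psi_{xx}=q_0(j)\mathbf 1\{x\le0\}$. Put $\omega(u)=\exp(-\sum_{u\le k<t}T_k)$. The product $\omega(u)\int\psi(x,t+\delta-u)\,p_u(dx)$ has no jumps. Itô's formula on $[t-Y,t]$, together with $\omega\le1$, therefore gives

$$\int\psi(x,\delta)\,p_t(dx)\le\omega(t-Y)V(t-Y)Q_0(Y+\delta)+\int_0^YV(t-j)q_0(j+\delta)\,dj+D.$$

The drift term satisfies

$$D\lesssim(v+\eta)\int_0^Y\min\{Y/j,\,m/\sqrt j\}\,dj\lesssim LY/\sqrt N\le\sqrt Y/L^2.$$

The left side is $YQ_0(\delta)-\rho+o(1)$ as $\delta\downarrow0$. On $[t-Y,t]$ we have $V\le2Y$, so (4) gives $\omega(t-Y)\le e^{-1/4}$. Substituting (15) and letting $\delta\downarrow0$, we obtain

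$$\rho\ge YQ_0(Y)\big(1-e^{-1/4}(1+6\varepsilon)\big)-O(\varepsilon+L^{-2})\sqrt Y\gtrsim\sqrt Y.$$

For small $\varepsilon$ this contradicts (16), which proves (14). □

## 4 Discussion and future work

We have determined, up to the factors in Theorem 1, how long constant-step SGD takes to separate Gaussian data. Estimates (11) and (14) also describe how the run ends: with $r$ updates remaining, for $r$ roughly between $\sqrt N$ and $N$, the mass of violators is about $r^2/N$. The phase with very few violators contains a vanishing fraction of the updates, yet it determines the running time.

Of the three attributes proposed in [Lİ], the form of the loss is decisive here. A least squares update shrinks with the residual. A hinge update has the same size however slight the violation, so it keeps creating new violators.

Several questions remain open.

- Our theorem does not cover $\gamma=0$ together with $m\ge n$, which is the exact setting of Theorem 3 in [Lİ]. There examples are used repeatedly, and our reduction does not apply. We conjecture that $n^{1/2+o(1)}$ passes are needed when $m/n$ and $\mu n$ are fixed.
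- Step sizes below those in (a) and (b) are not covered.
- We have not determined the logarithmic factors, or the number of passes under cyclic or reshuffled sampling.

## 5 Appendix

### 5.1 Proof of Lemma 1

Let $\mathcal G_k$ record the first $k$ used examples and their update times. Any other example is consistent with this history exactly when its clock has not rung while it was a violator. For an example at $\mathbf z$ this has probability $w_k(\mathbf z)$, independently across examples.

So, given $\mathcal G_k$, the $m-k$ unused examples are i.i.d. with density $w_k/\Pi_k$ relative to the original law, where $\Pi_k=\mathbb E_{\mathbf z}w_k$. Hence

$$P(T_k>s\mid\mathcal G_k)=\Big(1-\frac{(1-e^{-s})V_k}{m\Pi_k}\Big)^{m-k}.$$

We can therefore generate $T_k$ as follows. Let $\Pi_{k+1}$ be $\Pi_k$ times the maximum of $m-k$ fresh uniform variables, and put $E_k=m(\Pi_k-\Pi_{k+1})$. If $E_k<V_k$, solve $(1-e^{-T_k})V_k=E_k$. Otherwise the process ends, and so $V_\kappa\le E_\kappa$.

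Continue the sequence $\Pi_k$ past $\kappa$, with $\Pi_{m+1}=0$. The $\Pi_k$ are then uniform order statistics, so jointly in law

$$E_k=m\xi_k\Big/\sum_{l=0}^m\xi_l,$$

with the $\xi_l$ i.i.d. exponential. With probability $1-O(1/m)$, this gives $m^{-3}\le E_k\lesssim L$ for all $k\le m$. Bernstein's inequality gives (4) on all of $[0,m+1]$.

Finally, $CL<T_k<\infty$ requires some clock to stay silent for time $CL$ after update $k$. This has probability at most $me^{-CL}$. □

We record two facts for later use. First, given $\mathcal G_k$ and a finite value of $T_k$,

$$\mathbf z_{k+1}\text{ has density }\ mw_k\mathbf 1\{X_k\le0\}/V_k\ \text{ relative to the original law.}\tag{17}$$

This density is at most $m^4$ when $V_k\ge m^{-3}$. Thus $\mathbf z_{k+1}$ obeys the tail bounds of a fresh example, up to that factor. In particular, we may assume that $\|\mathbf g_k\|=\sqrt n+O(\sqrt L)$ and $\zeta_k^2=\gamma^2+O(L)$ for all $k$.

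Second, we use the standard level-one inequality: for $0\le f\le1$,

$$\|\mathbb E_{\mathbf z}[f\mathbf g]\|\le\mathbb E_{\mathbf z}f\cdot\sqrt{2\log(1/\mathbb E_{\mathbf z}f)}.\tag{18}$$

It follows by applying Jensen's inequality to $e^{\lambda\mathbf e^T\mathbf g}$, for a unit vector $\mathbf e$, under the law with density $f/\mathbb E_{\mathbf z}f$, and optimizing over $\lambda$.

### 5.2 Proof of Lemma 2

Fix $k<\min\{\kappa,K\}$ and condition on $\mathcal G_k$ and $T_k$. All laws involving the fresh example $\mathbf z=(\zeta,\mathbf g)$ are weighted by $w=w_{k+1}$. Call two such laws *close* if they can be coupled within distance $O(L/\sqrt n+1/m)$, except on mass $O(m^{-90})$.

Let $P_H$ be the projection onto the span $H$ of $\mathbf g_1,\dots,\mathbf g_k$. Both $w$ and $X_k$ depend on $\mathbf g$ only through $P_H\mathbf g$. With $\delta=m^{-100}$ and $\mathbf h\in H$, define

$$\Psi(\mathbf h,a)=\mathbb E_{\mathbf z}\Big[w\,\Phi\Big(\frac{a-X_k-\mathbf g^T\mathbf h}\delta\Big)\Big]+\delta a.$$

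Apply (18) with $f=w\exp(-(a-X_k-\mathbf g^T\mathbf h)^2/2\delta^2)$. This gives

$$\|\nabla_{\mathbf h}\Psi\|\lesssim\sqrt L\,(\mathbb E_{\mathbf z}f+\delta^2)/\delta\lesssim\sqrt L\,\partial_a\Psi.$$

Hence $\Psi(\mathbf h',a)\le\Psi(\mathbf h,a+C\sqrt L\|\mathbf h-\mathbf h'\|)$.

Let $\mathbf h\sim\mathcal N(0,P_H/n)$. By Gaussian isoperimetry, with probability $1-\delta$ it lies within $C\sqrt{L/n}$ of both the set where $\Psi(\cdot,a)$ is at most its median and the set where it is at least its median. With $\eta'=CL/\sqrt n$, it follows that

$$\Psi(\mathbf h,a-\eta')\le\operatorname{median}\Psi(\cdot,a)\le\Psi(\mathbf h,a+\eta').$$

Averaging these inequalities over $\mathbf h$ compares the median with the mean $\bar\Psi(a)=\mathbb E_{\mathbf h}\Psi(\mathbf h,a)$. So, with probability $1-2\delta$,

$$\bar\Psi(a-2\eta')-O(\delta)\le\Psi(\mathbf h,a)\le\bar\Psi(a+2\eta')+O(\delta).$$

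Take a union bound over a grid of spacing $1/m$ in $[-m^2,m^2]$. This interval contains all but $O(\delta)$ of the mass. By (17), the resulting bounds hold for $\mathbf h=P_H\mathbf g_{k+1}/\sqrt n$, except with probability $m^{-90}$.

The quantile coupling now shows that the law of $X_k+\mathbf g^T\mathbf h$ is close to that of $X_k+\mathcal N(0,\|P_H\mathbf g\|^2/n)$. Since $\|P_H\mathbf g\|=\sqrt k+O(\sqrt L)$ except on mass $\delta$, it is also close to that of $X_k+\mathcal N(0,k/n)$.

The rest of $X_{k+1}-X_k$ has two parts. One is $\zeta\zeta_{k+1}/\sqrt n$, which is $v+O(L/\sqrt n)$ except on mass $\delta$. The other is $\mathbf g^T(I-P_H)\mathbf g_{k+1}/\sqrt n$. This is Gaussian and independent of $(\zeta,P_H\mathbf g)$, and by (17) its variance is $1-k/n+O(\sqrt{L/n})$.

Thus the law of $X_{k+1}$ is $\nu*\mathcal N(0,\frac12)$, where $\nu$ is close to the law of $X_k+v+\mathcal N(0,\frac12)$.

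We now construct the process on $[k,k+1]$. Use drift $v$ on the first half. Then draw a displacement $d$ from the coupling, conditional on the value $X_{k+1/2}+v/2$, replacing it by zero if $|d|>\eta/2$. Use drift $v+2d$ on the second half. Each step adds $O(m^{-90})$ to the total variation distance between the killed law and the weighted law. This proves the asserted formula for $k\le\min\{\kappa,K\}$.

Finally, suppose $K<m$ and $\kappa\ge K$. Then $N=v^{-2}$ and $\eta\le v/2$, so

$$V_K\le me^{-v^2K/32}+O(m^{-10})<m^{-3}\le E_K.$$

Hence $\kappa=K$. □

### 5.3 Proof of Lemma 3

Let $\mathbf e_j=\mathbf g_j/\sqrt n$ and $\mathbf s_k=\mathbf e_1+\dots+\mathbf e_k$. We show by induction on $k\le\kappa$ that

$$\big|\mathbf e_j^T\mathbf s_k-\mathbf 1\{j\le k\}\big|\le\tfrac14\qquad\text{for all }j\le\kappa.\tag{19}$$

Since all $\zeta_i\ge0$, this gives $X_k(\mathbf z_j)\ge\frac34\sqrt n-b>0$ for $j\le k$, as required.

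We first establish the probabilistic estimates. For $j>k$, (17) gives

$$|\mathbf e_j^T\mathbf s_k|\lesssim\sqrt{L/n}\,\|\mathbf s_k\|.\tag{20}$$

Next, let $\mathbf d_l=m\,\mathbb E_{\mathbf z}[w_l\mathbf 1\{X_l\le0\}\mathbf g]/V_l$. This is the conditional mean of $\mathbf g_{l+1}$, and it is $\mathcal G_l$-measurable. By (18), $\|\mathbf d_l\|\lesssim\sqrt L$ when $V_l\ge m^{-3}$. For $l\ge j$, write

$$\mathbf e_j^T\mathbf g_{l+1}=\mathbf e_j^T(\mathbf g_{l+1}-\mathbf d_l)+(1-E_l)\,\mathbf e_j^T\mathbf d_l+E_l\,\mathbf e_j^T\mathbf d_l.$$

The first term is a martingale difference. By (17), it is conditionally sub-Gaussian with parameter $O(\sqrt L)$.

In the second term, $E_l$ is conditionally sub-exponential with parameter $O(L)$. By (4), its conditional mean is

$$\frac{m\Pi_l}{m-l+1}=1+O\Big(\frac L{\sqrt{m-l+1}}\Big).$$

Apply the martingale Bernstein inequality, stopping if any of these predictable bounds fails. All partial sums of the first two terms are then $O(L^2\sqrt K)$.

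The third term telescopes, because $E_l\mathbf d_l=m\,\mathbb E_{\mathbf z}[(w_l-w_{l+1})\mathbf g]$. So, with probability $1-O(1/m)$, for all $j\le k\le\kappa$,

$$\sqrt n\,\mathbf e_j^T(\mathbf s_k-\mathbf s_j)=m\,\mathbf e_j^T\mathbb E_{\mathbf z}[(w_j-w_k)\mathbf g]+O(L^2\sqrt K).\tag{21}$$

Now assume (19) for all indices below $k$, and let $r\le k$. The weight $w_r$ is increasing in each $\mathbf g^T\mathbf s_l$ with $1\le l<r$. Gaussian integration by parts therefore gives

$$\mathbb E_{\mathbf z}[w_r\mathbf g]=\sum_{1\le l<r}c_{l,r}\,\mathbf s_l,\qquad c_{l,r}\ge0,$$

where $c_{l,r}$ is the expected distributional derivative of $w_r$ in the variable $\mathbf g^T\mathbf s_l$. It is nonincreasing in $r$, since each further factor of $w_r$ is at most one.

We have $m^{-4}\le1-\Pi_r\lesssim rL/m$. Applying (18) to $1-w_r$ gives $\|\mathbb E_{\mathbf z}[w_r\mathbf g]\|\lesssim rL^{3/2}/m$. By (19), $\mathbf s_l^T\mathbf s_{r-1}\asymp l$ for $l<r$. Taking the inner product with $\mathbf s_{r-1}$ yields

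$$\sum_{r/2\le l<r}c_{l,r}\lesssim\sqrt r\,L^{3/2}/m.$$

Sum this over dyadic scales, using the monotonicity in $r$. Then $\sum_{l<r}c_{l,r}\lesssim\sqrt K\,L^{3/2}/m$. Since $|\mathbf e_j^T\mathbf s_l|\le5/4$ for $l<k$, the right side of (21) is $O(L^2\sqrt K)$.

By (20), $|\mathbf e_j^T\mathbf s_{j-1}|\lesssim\sqrt{LK/n}$. Hence

$$\mathbf e_j^T\mathbf s_k=1+O\big(L^2\sqrt{K/n}\big)\qquad\text{for }j\le k.$$

It follows that $\|\mathbf s_k\|^2\lesssim K$, and (20) then handles $j>k$. Since $K\le n/L^{20}$, this proves (19) for $k$. □
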